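# When Do Least-Squares Exercise Policies Survive the American Limit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Exercise policies for American options are learned on a grid of dates. We ask what becomes of the learned policy when the grid is refined and the basis functions stay fixed. We study the three methods compared by Li, Szepesvári and Schuurmans (2009): least-squares policy iteration (LSPI) and fitted Q-iteration (FQI), which share one weight vector across dates, and backward regression of fitted values (LSM), which does not. The setting is an at-the-money put in the Black–Scholes model, with regressions computed exactly.

For power functions with random exponents, the following holds almost surely. The policy at the common fixed point of LSPI and FQI stops exercising early as the grid is refined, so its payoff tends to the European price, however large the basis. The same is true of LSM on two or more assets. On one asset, the loss of LSM tends to zero as the basis grows, uniformly in the number of dates. We also prove the failure of LSPI and FQI for the seven basis functions of Li et al., at all sufficiently short maturities.

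## 1 Introduction

A *European put* lets its holder sell an asset at a fixed price on one date. An *American put* allows the sale at any earlier time too, and the difference in value is the *early exercise premium*. To collect it, the holder needs an exercise policy. A common recipe is to restrict exercise to $T$ dates, fit the value of continuing by least squares, and exercise once the payoff reaches the fitted value.

Li et al. (2009) compare three versions of this recipe. They note that the discretized problem approaches the American one as $T\to\infty$. They find that LSPI and FQI earn more than LSM, and suggest that sharing weights across dates is the reason. This raises a question: does the *learned policy* also have a good limit, and how does sharing weights affect that limit?

This paper answers the question in two parts, for exact regressions and an at-the-money put in the Black–Scholes model.

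The first part concerns shared weights. With random power functions or random tanh neurons, the policy at the fixed point of LSPI and FQI loses the entire early exercise premium as $T\to\infty$, for every size of the basis. The basis of Li et al. has the same defect at short maturities.

The second part is a dichotomy for LSM with random power functions. On two or more assets, LSM also loses the entire premium. On one asset, its greedy policy becomes optimal as the basis grows, uniformly in $T$. So for one asset, a large basis of this kind and a fine enough grid, LSM earns more than LSPI and FQI.

Regression methods for option pricing have a large literature; see Glasserman (2004). The guarantees known to us either fix $T$ (Clément et al. 2002; Herrera et al. 2021, for random features) or weaken as $T$ grows (Tsitsiklis and Van Roy 2001; Li et al. 2009; Bayer et al. 2021; Della Vecchia and Filipović 2025). Stentoft (2014) gives arguments and numerical evidence against regressing fitted values. Baird (1994) and Tallec et al. (2019) observe that the gaps between action values vanish with the time step, which makes greedy policies fragile. That observation applies equally to all our cases, so it cannot tell which ones fail. Mou and Zhu (2024) and Mou (2026) obtain approximation bounds that do not deteriorate with the time step, for policy evaluation and for controlled diffusions. Dai et al. (2024) design other algorithms for stopping in continuous time. We know of no earlier guarantee for the greedy policy of LSM that is uniform in $T$, and of no result separating one asset from two.

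Sections 2 and 3 describe the problem and Section 4 the algorithms. Section 5 states and explains the main results, and Section 6 treats the basis of Li et al. The proofs are in the Appendix.

## 2 Optimal stopping problems

Let $X_0,\dots,X_T$ be a Markov chain with transition operator $P$, where $T\ge2$. Let $g\ge0$ be a bounded payoff and $\gamma\in(0,1)$ a discount factor. For functions carrying a date index we write $\mathbb E f_i=\mathbb E f_i(X_i)$, $\langle f_i,k_i\rangle=\mathbb E[f_ik_i]$ and $\|f_i\|^2=\langle f_i,f_i\rangle$. Let $\mathcal H$ be the Hilbert space of sequences $q=(q_0,\dots,q_{T-1})$ with squared norm $\sum_i\|q_i\|^2$.

For $q\in\mathcal H$ define
$$u_i=(g-q_i)^+,\qquad U_i=\max(g,q_i)=q_i+u_i\quad(i<T),\qquad U_T=g .$$
The Bellman operator $(Bq)_i=\gamma PU_{i+1}$ is a $\gamma$-contraction of $\mathcal H$. Its fixed point $q^*$ is the optimal continuation value, and $u^*,U^*$ are the corresponding sequences.

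The *greedy policy* of $q$ stops at the first date $\tau$ with $g(X_\tau)\ge q_\tau(X_\tau)$, or at $T$ if there is none. Its payoff is $R(q)=\mathbb E[\gamma^\tau g(X_\tau)]$, and the optimal payoff is $R_T^*=R(q^*)$. Since $\gamma^iU_i^*+\sum_{j<i}\gamma^ju_j^*$ is a martingale along the chain,
$$R_T^*-R(q)=\mathbb E\big[\gamma^\tau(U^*_\tau-g)(X_\tau)\big]+\mathbb E\sum_{j<\tau}\gamma^ju_j^*(X_j).\tag{1}$$
The two terms are the costs of stopping too early and too late. Each date $i$ contributes at most $|q_i-q_i^*|$, so
$$R_T^*-R(q)\le\sum_i\|q_i-q_i^*\|.\tag{2}$$

## 3 Learning exercise policies in the American limit

We take the maturity as the unit of time, and let $r>0$ be the interest rate. There are $m$ assets. Their log-prices $X(t)\in\mathbb R^m$ form a Brownian motion with constant drift and positive definite covariance, started at a fixed point $x_0$. The drift makes the discounted prices martingales. When $m=1$, the volatility is denoted by $\sigma$. The payoff is the put
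$$g(x)=\Big(K-\sum_{l=1}^m e^{x_l}\Big)^+,\qquad\text{with}\quad\sum_l e^{x_{0,l}}=K .$$

Set $h=1/T$, $t_i=ih$, $X_i=X(t_i)$ and $\gamma=e^{-rh}$. Jensen's inequality gives
$$\gamma Pg\ge g-rKh,\qquad\text{and hence}\qquad 0\le u_i^*\le rKh.\tag{3}$$

As $T\to\infty$, $R_T^*$ tends to the American price. Because $r>0$, that price strictly exceeds the European price $R^{\rm E}=e^{-r}\mathbb E g(X(1))>0$.

We say that a method *collapses* if, with its basis held fixed, its exercise time $t_\tau$ tends to $1$ in probability as $T\to\infty$. Its payoff then tends to $R^{\rm E}$, by bounded convergence.

## 4 Algorithms

All regressions use exact expectations, which corresponds to unlimited training trajectories. Each method then finds the $q$ in a subspace $\mathcal F\subset\mathcal H$ that satisfies
$$\sum_{i<T}\langle f_i,\;q_i-(Bq)_i\rangle=0\qquad\text{for all }f\in\mathcal F.\tag{4}$$
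The solution exists and is unique, because $B$ followed by projection onto $\mathcal F$ is a contraction (Tsitsiklis and Van Roy 2001).

### 4.1 LSPI and FQI

Here $q_i(x)=w^{\mathsf T}\varphi(t_i,x)$, with one weight vector $w$ for all dates. FQI iterates the projected Bellman operator, so it converges to the solution of (4). LSPI (Lagoudakis and Parr 2003) is stationary when $q$ solves the temporal difference equation of its own greedy policy, and that equation is again (4). Our statements about LSPI and FQI refer to this common fixed point.

### 4.2 Least squares Monte Carlo

Here $q_i(x)=w_i^{\mathsf T}\varphi(x)$, with one weight vector for each date. Let $V$ be the span of the basis, and let $\Pi_i$ be the least-squares projection onto $V$ under the law of $X_i$. LSM computes $q_i=\Pi_i(Bq)_i$ backward in time, which is (4) with $\mathcal F=V^T$.

This is the backward recursion of Tsitsiklis and Van Roy (2001). Up to the placement of the discount factor, it is what Li et al. call LSM. The original method of Longstaff and Schwartz (2001) regresses realized cash flows instead, and is not covered here.

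### 4.3 Basis functions

The *random power basis* of size $d$ is
$$1,\ e^{a_1\cdot z},\ \dots,\ e^{a_d\cdot z},$$
where $a_1,a_2,\dots$ are independent standard normal vectors. For LSM we take $z=x$, so the basis consists of products of random powers of the prices. For LSPI and FQI we take $z=(t,x)$. Powers are eigenfunctions of $P$, a property also used by Glasserman and Yu (2004).

The *random tanh basis* consists of $1$ and $\tanh(a_j\cdot(t,s)+b_j)$ for $j\le d$. Here $s$ is the vector of prices and the offsets $b_j$ are arbitrary. This is an architecture of the kind proposed by Herrera et al. (2021).

In the theorems, "almost surely" refers to the draw of the $a_j$.

## 5 Theoretical results

All results are for the model of Section 3 and the exact regressions of Section 4.

**Theorem 1** (Shared weights). *Let $m\ge1$, and use the random power basis or the random tanh basis. Almost surely, for every $d$, LSPI and FQI collapse.*

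**Theorem 2** (Separate weights, several assets). *Let $m\ge2$, and use the random power basis. Almost surely, for every $d$, LSM collapses.*

**Theorem 3** (Separate weights, one asset). *Let $m=1$, and let $q^{d,T}$ be the output of LSM with the random power basis of size $d$. Almost surely,*
$$\lim_{d\to\infty}\ \sup_{T\ge2}\ \big(R_T^*-R(q^{d,T})\big)=0 .$$

The failures are not caused by a basis that cannot approximate $q^*$. For fixed $T$, random powers span a dense subspace, by uniqueness of Laplace transforms. The contraction property then gives $q\to q^*$ as $d\to\infty$, and by (2) all three methods become optimal. In Theorems 1 and 2, therefore, the limits in $d$ and $T$ do not commute.

The three theorems start from one fact. If the basis contains a constant, then
$$\sum_{i<T}\mathbb E(g-q_i)^+\le C,$$
with $C$ independent of $T$ and of the basis. As $T$ grows, the fitted value is thus pushed above the payoff everywhere. In the limit, exercise can occur only on the *contact set*, where the two functions touch. The outcome depends on whether the price path meets this set.

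With shared weights, the contact set is a countable set of points in time and space, and the path misses it. This must be shown for *all* weight vectors at once, since the learned weights are tangent to the payoff and are not generic. We obtain it from the transcendence theorem of Ax (1971).

With separate weights, there are countably many contact points at each time, and they move along curves. A Brownian motion in two or more dimensions misses these curves, provided they are regular enough. On the line it crosses them.

Both halves of this dichotomy rest on Lemma 4, an analogue of the inequality of Lewy and Stampacchia (1970) that holds although least-squares projections do not preserve order. In Theorem 2, it gives the regularity of the curves. In Theorem 3, we combine it with the fact that, on the line, a function with a square-integrable derivative is Hölder continuous.

## 6 The basis functions of Li et al.

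For one asset with price $s$, Li et al. use sums of a function of price and a function of time. In our units, their seven functions span the same space as
$$1,\quad e^{-s/2K},\quad se^{-s/2K},\quad s^2e^{-s/2K},\quad\cos(\pi t/2),\quad\ln(1-t),\quad t^2.\tag{5}$$

**Theorem 4** (Additive basis). *Let $m=1$, and fix a positive annual interest rate and a positive annual volatility. For every sufficiently short maturity, LSPI and FQI with the basis (5) collapse.*

The time functions were chosen to follow a moving exercise boundary. But if $f(s)+c(t)\ge g$, contact can occur only at a minimizer of $f-g$ and a minimizer of $c$. So the limit cannot contain a moving boundary. It could contain a flat one if $c$ were constant, and the proof excludes this for short maturities.

## 7 Conclusions

In our setting, the fate of a least-squares policy on a fine grid depends on the geometry of its contact set. With random powers, separate weights on one asset give a guarantee that is uniform in the number of dates. Sharing the weights, or adding a second asset, reduces the limiting payoff to the European price.

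We have not proved rates, and we have not treated sampling error. The results therefore do not conflict with the experiments of Li et al., which use daily dates and finite samples. It remains open how fast the basis must grow with $T$ to prevent collapse.

## Appendix

Constants $C$ may change from line to line. They never depend on $T$, and they do not depend on $d$ unless we say so.

### A.1 An energy inequality

The comparison below follows the approach of Falk (1974) to variational inequalities.

**Lemma 1.** *Let $\mathcal F\subset\mathcal H$ be a closed subspace containing the constant sequence, and let $q$ solve (4).*

*(a) Let $v\in\mathcal F$ satisfy $v_i\ge g$ for all $i$. Put $e=q-v$ and $\rho=v-Bv$. Then, for $n=0$,*
$$\|e_n\|^2+\|e_{T-1}\|^2+\sum_{n<i<T}\Big((1-\gamma^2)\|e_i\|^2+\gamma^2\|u_i\|^2\Big)\le-2\sum_{n\le i<T}\langle e_i,\rho_i\rangle.\tag{6}$$
*If $\mathcal F=V^T$ or $\mathcal F=\mathcal H$, this holds for every $n<T$.*

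*(b) With $C$ depending only on $r$ and $K$,*
$$h\sum_i\|q_i\|^2+\sum_i\|u_i\|^2+\sum_i\mathbb Eu_i\le C.\tag{7}$$

*Proof.* (a) Put $\bar e_i=U_i-v_i$ for $i<T$, and $\bar e_T=0$. Where $u_i>0$ we have $\bar e_i=g-v_i\le0$ and $e_i=\bar e_i-u_i$. Elsewhere $e_i=\bar e_i$. Hence $\bar e_i^2\le e_i^2-u_i^2$.

Testing (4) with $f_i=e_i\mathbb I_{\{i\ge n\}}$ gives
$$\sum_{i\ge n}\mathbb E[e_i(e_i-\gamma\bar e_{i+1})]=-\sum_{i\ge n}\langle e_i,\rho_i\rangle .$$
The last term on the left is $\|e_{T-1}\|^2$. For the others, use $2e_i(e_i-\gamma\bar e_{i+1})\ge e_i^2-\gamma^2\bar e_{i+1}^2$. Summing gives (6).

(b) Take $v\equiv K$. Then $\rho_i=(1-\gamma)K$ for $i<T-1$, and $0\le\rho_{T-1}\le K$. The right side of (6) is at most
$$\|e_{T-1}\|^2+K^2+(1-\gamma)\sum_{i<T-1}\big(\tfrac12\|e_i\|^2+2K^2\big).$$
Since $1-\gamma$ is comparable to $h$, and $u_0\le|e_0|$, this bounds $\|q_0\|$ and the first two sums in (7). Testing (4) with the constant $1$ gives
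$$\gamma\sum_{i\ge1}\mathbb Eu_i=\mathbb Eq_0+(1-\gamma)\sum_{i\ge1}\mathbb Eq_i-\gamma\,\mathbb Eg(X_T),$$
which bounds the third. ∎

**Lemma 2.** *Let LSPI and FQI use a fixed finite basis whose span contains the constants. Suppose the basis functions are continuous on $[0,1)\times\mathbb R^m$ and differentiable in $x$. Then the weights stay bounded as $T\to\infty$, and every limit point $Q=w^{\mathsf T}\varphi$ satisfies $Q\ge g$. If every limit point equals $g$ at only countably many points of $(0,1)\times\mathbb R^m$, the methods collapse.*

*Proof.* Discard redundant basis functions. The remaining ones are linearly independent on some compact box in $(0,1)\times\mathbb R^m$. The contribution of this box to $h\sum_i\mathbb E[\varphi\varphi^{\mathsf T}(t_i,X_i)]$ converges to a positive definite matrix. So (7) bounds the weights.

Pass to a subsequence on which the weights converge. The fitted functions then converge locally uniformly to some $Q$. By (7), $h\sum_i\mathbb Eu_i\to0$, so $Q\ge g$ by continuity.

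We have $Q(0,x_0)>0$. Otherwise $Q(0,\cdot)$ would touch both $0$ and $K-\sum_le^{x_l}$ from above at $x_0$, where these functions have different gradients.

With probability one, the path $(t,X(t))$ avoids any given countable subset of $(0,1)\times\mathbb R^m$. Then, for each $\delta>0$, the function $Q-g$ has a positive minimum along the path on $[0,1-\delta]$. Hence $t_\tau>1-\delta$ eventually along the subsequence. Every sequence of values of $T$ has such a subsequence, so the methods collapse. ∎

### A.2 Contact sets and the proof of Theorem 1

We use two published results.

* **Ax (1971).** If $y_1,\dots,y_n$, $n\ge1$, are complex power series in one variable with zero constant terms, linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.
* **Stratification** (see Bierstone and Milman 1988). The common zero set of finitely many real-analytic functions on a real-analytic manifold is a countable union of connected analytic submanifolds.

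**Lemma 3.** *Consider either basis of Section 4.3, with input $z\in\mathbb R^D$ and $D\ge2$, and write $Q_w=w^{\mathsf T}\varphi$. Almost surely there are Lipschitz maps $\xi_1,\xi_2,\dots:\mathbb R^{d+1}\to\mathbb R^D$ with the following property. If $Q_w\ge g$, and $Q_w(z)=g(z)$ at an interior point $z$ of the domain, then $z=\xi_k(w)$ for some $k$.*

*Proof.* A constant $Q_w\ge g$ is at least $K$, so it has no contact points. Every other contact pair $(w,z)$ lies in
$$\mathcal A_\ell=\{(w,z):\ (w_1,\dots,w_d)\ne0,\ \nabla Q_w(z)=\nabla\ell(z)\},$$
where $\ell=0$ or $\ell=K-\sum_le^{x_l}$. We first show that no fibre of $\mathcal A_\ell$ over a fixed $w$ contains a nonconstant analytic arc.

*Power basis.* Let $\Lambda$ be the matrix whose columns $\lambda_j$ are the $m$ coordinate vectors of the log-prices, followed by $a_1,\dots,a_d$. Almost surely:

(G) $\Lambda$ is injective on every subspace $W$ of dimension at most $D$ that is spanned by rational vectors.

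Indeed, there are countably many such $W$. For each, failure is a polynomial condition on the $a_j$, so it suffices to find one choice that succeeds. Let $W_0$ be the intersection of $W$ with the span of the first $m$ coordinates. The fixed columns are injective on $W_0$. The free columns let us prescribe $\Lambda$ arbitrarily on a complement of $W_0$ in $W$. Since $\dim W\le D$, we can make $\Lambda$ injective on $W$.

Now write $Q_w-\ell=c_0+\sum_{j\in J}c_je^{\lambda_j\cdot z}$, with $c_j\neq0$ for $j\in J$, and let $n=|J|\ge1$. The fibre is defined by
$$\sum_{j\in J}c_je^{\lambda_j\cdot z}\lambda_j=0.\tag{8}$$
By (G), any $D$ or fewer columns of $\Lambda$ are independent. So the fibre is empty if $n\le D$.

Let $n>D$, and suppose the fibre contains a nonconstant analytic arc $z(\alpha)$. Let $L$ be the span of the vectors $z(\alpha)-z(0)$, of dimension $k\ge1$. Put $y_j(\alpha)=\lambda_j\cdot(z(\alpha)-z(0))$.

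A rational relation $\sum_j\nu_jy_j=0$ means that $\sum_j\nu_j\lambda_j\in L^\perp$. By (G), there cannot be $D-k+1$ independent relations of this kind. So at least $n-D+k$ of the $y_j$ are independent over $\mathbb Q$. By Ax's theorem, the field generated by all the $y_j$ and $e^{y_j}$ has transcendence degree at least $n-D+k+1$.

However, the $y_j$ span a real vector space of dimension at most $k$. By (8), the $e^{y_j}$ span one of dimension at most $n-D$. The transcendence degree is therefore at most $n-D+k$, a contradiction.

*Tanh basis.* Here $z=(t,s)$ and $\nabla\ell$ is constant. Property (G) holds for the matrix with columns $a_j$. Let $n$ be the number of neurons with nonzero weight.

If $n<D$, the fibre is empty. This is because $\tanh'>0$, and any $n$ of the $a_j$, together with $\nabla\ell$ when it is nonzero, are almost surely independent.

If $n\ge D$, define the $y_j$ as above, with $a_j$ in place of $\lambda_j$. Along the arc, $\tanh'(a_j\cdot z+b_j)$ is a nonconstant rational function of $e^{y_j}$. The $D$ gradient equations thus make $D$ of the $e^{y_j}$ algebraic over the other $n-D$. The same contradiction follows.

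*Covering by graphs.* Stratify $\mathcal A_\ell$, and let $\mathcal M$ be one piece. Consider the projection $(w,z)\mapsto w$ on $\mathcal M$. Near a point where its rank is maximal, its fibres are analytic submanifolds. They contain no arcs, so the projection is an immersion there. Near such a point, $\mathcal M$ is the graph of a Lipschitz map on a subset of $\mathbb R^{d+1}$, and this map has a Lipschitz extension to $\mathbb R^{d+1}$. Countably many such neighbourhoods cover the points of maximal rank.

The remaining points form a proper analytic subset of $\mathcal M$, whose pieces have smaller dimension. Induction on the dimension completes the proof. ∎

*Proof of Theorem 1.* By Lemma 3, every limit point in Lemma 2 has a countable contact set. ∎

### A.3 The key estimate for LSM

For the power basis, $PV\subset V$. For $i\le T-2$ put
$$p_i=\gamma Pu_{i+1}\ge0,\qquad M_i=\Pi_ip_i .$$
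Then $(Bq)_i=\gamma Pq_{i+1}+p_i$, and the LSM recursion reads
$$q_i=\gamma Pq_{i+1}+M_i.\tag{9}$$

**Lemma 4.** *For $n<T$, with $C$ depending only on $r$ and $K$,*
$$\sum_{i<n}\|M_i\|^2\le\frac{Ch}{1-t_n}.$$

*Proof.* We have $q_i=(Bq)_i-(p_i-M_i)$, and $(Bq)_i\ge g-rKh$ by (3). Hence $g-q_i\le p_i-M_i+rKh$. Multiply by $u_i$ and take expectations:
$$\|u_i\|^2\le\tfrac12\|u_i\|^2+\tfrac12\|p_i-M_i\|^2+rKh\,\mathbb Eu_i .$$
Orthogonality and Jensen's inequality give $\|p_i-M_i\|^2\le\|u_{i+1}\|^2-\|M_i\|^2$. Therefore
$$\|M_i\|^2\le\|u_{i+1}\|^2-\|u_i\|^2+2rKh\,\mathbb Eu_i .$$
By (7), some $n'$ with $n\le n'<T$ has $\|u_{n'}\|^2\le C/(T-n)$. Sum over $i<n'$ and use (7) again. ∎

### A.4 Proof of Theorem 2

Fix the basis. In this proof, constants may depend on it.

*Intermediate dates.* Fix $\delta\in(0,1/4)$. The Gram matrices of the basis are uniformly positive definite for $t\in[\delta,1]$. Also, $\gamma P$ multiplies each basis function by $1+O(h)$. So for $t_i\ge\delta$, equation (9) gives
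$$|w_i-w_{i+1}|\le C_\delta\big(h|w_{i+1}|+\|M_i\|\big).$$
By (7) and Lemma 4, the piecewise linear interpolants of the weights are bounded in the Sobolev space $H^1$ on each compact subinterval of $(0,1)$.

Along a subsequence they converge locally uniformly to a path $w(\cdot)\in H^1_{\rm loc}(0,1)$. As in Lemma 2, (7) implies $w(t)^{\mathsf T}\varphi\ge g$ for all $t$. By Lemma 3, every contact point at time $t$ is one of the points $\xi_k(w(t))$.

Each curve $\xi_k\circ w$ belongs to $H^1[\delta,1-\delta]$. So on this interval, the equation $X(t)=\xi_k(w(t))$ can be written as $W(t)+c(t)=0$. Here $W$ is a standard Brownian motion, and $c$ extends to a function in $H^1[0,1]$ with $c(0)=0$. By the Cameron–Martin theorem, $W+c$ and $W$ have equivalent laws. For $m\ge2$, $W$ almost surely never returns to the origin.

The price path therefore avoids all the contact curves. As in Lemma 2, we conclude that
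$$\mathbb P(\delta\le t_\tau\le1-\delta)\to0\qquad\text{for every }\delta\in(0,1/4).\tag{10}$$

*Early dates.* Let $n=\lceil\delta T\rceil$ and $Y=\sum_{j<n}|M_j(X_j)|$, and let $\mathcal G_i$ be the history up to date $i$. By Lemma 4, $\mathbb EY\le C\sqrt\delta$ for large $T$. Iterating (9) gives, for $i\le n$,
$$\gamma^iq_i(X_i)\ge\gamma^nP^{n-i}q_n(X_i)-\mathbb E[Y\mid\mathcal G_i].$$
By Doob's inequality, the last term is at most $R^{\rm E}/2$ for all $i$, except on an event of probability at most $C\sqrt\delta$.

Since $V$ contains the constants, $\mathbb Eq_i=\gamma\,\mathbb EU_{i+1}$. Backward induction gives $\gamma^nP^nq_n(x_0)=\gamma^n\mathbb Eq_n\ge R^{\rm E}$. The weights $w_n$ are bounded in $T$, so the functions $(t_i,x)\mapsto\gamma^nP^{n-i}q_n(x)$ are locally equicontinuous. Since $g(x_0)=0$, they exceed $g+R^{\rm E}/2$ on a neighbourhood of $(0,x_0)$ that does not depend on $T$.

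Outside the exceptional event, there is no exercise while the path stays in this neighbourhood. Thus
$$\lim_{\delta'\to0}\limsup_{T\to\infty}\mathbb P(t_\tau<\delta')\le C\sqrt\delta .$$
As $\delta$ is arbitrary, this and (10) prove the theorem. ∎

### A.5 Proof of Theorem 3

Let $V_d$ be the span of the basis of size $d$. Almost surely the exponents are dense in $\mathbb R$, which is the only property of them that we use. Fix two exponents $a_+\ge1$ and $a_-\le-1$, and put
$$\omega(x)=e^{a_+x}+e^{a_-x}\ge e^{|x|}.$$
Take $d$ large enough that $\omega\in V_d$. Constants may depend on $\omega$.

**Step 1: approximation.** Consider the Banach space of complex $C^2$ functions with finite norm $\max_{k\le2}\sup_xe^{-|x|}|f^{(k)}(x)|$. The map $a\mapsto e^{ax}$ into this space is holomorphic on the strip $|\operatorname{Re}a|<1$. A continuous functional that vanishes on the basis functions with $|a_j|<1$ therefore vanishes on $e^{ax}$ throughout the strip.

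By the Hahn–Banach theorem, the closed span of these basis functions contains every $e^{ax}$ with $a$ purely imaginary. Fourier inversion then gives all smooth compactly supported functions. Truncation gives all smooth functions that are bounded with bounded derivatives. Real functions have real approximants, by taking real parts.

In particular, every bounded continuous function can be approximated from $\bigcup_dV_d$ in the norm $\sup_xe^{-|x|}|f(x)|$.

**Step 2: the error at each date.** We claim that
$$\eta:=\max_i\|q_i-q_i^*\|\to0\qquad\text{as }\min(d,T)\to\infty.\tag{11}$$

Let $A(t,x)$, $t\le1$, be the value of the American put, and let
$$\mathcal L=r-\partial_t-(r-\sigma^2/2)\partial_x-\tfrac12\sigma^2\partial_x^2 .$$
We use the following standard facts (see Jaillet et al. 1990). The function $A$ is uniformly continuous, $g\le A\le K$, and $A(1,\cdot)=g$. For $t<1$, $\mathcal LA=rK\,\mathbb I_{\{A=g\}}$ in the sense of distributions.

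Fix $\varepsilon\in(0,1)$. Convolve $A$ with a smooth probability kernel that uses only earlier times. Choose its support so close to the origin that the shifts involved change $A$ and $g$ by at most $\varepsilon$. Add $\varepsilon$ and call the result $\bar v$. It has bounded derivatives of all orders, and $A\le\bar v\le A+2\varepsilon$.

The function $k=\mathcal L\bar v$ lies in $[0,rK+r\varepsilon]$, and it equals $r\varepsilon$ wherever $\bar v-g>4\varepsilon$. Hence $(\bar v-g)k\le C\varepsilon$.

Approximate $\bar v$ by a Bernstein polynomial in $t$, approximate its coefficients using Step 1, and add $\varepsilon\omega$. This gives a polynomial $v$ in $t$, with coefficients in some $V_{d_0}$, such that
$$v\ge\bar v,\qquad|v-\bar v|+|\mathcal Lv-k|\le C\varepsilon\omega .$$
Put $v_i=v(t_i,\cdot)$, $k_i=k(t_i,\cdot)$ and $\rho=v-Bv$. For all large $T$,
$$\|\rho_i-hk_i\|\le C\varepsilon h\quad(i<T-1),\qquad\|\rho_{T-1}\|\le C\varepsilon .$$

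Let $d\ge d_0$ and $e=q-v$. Since $-e_i\le v_i-g+u_i$, we have $-\langle e_i,k_i\rangle\le C(\varepsilon+\mathbb Eu_i)$. Now (6) and (7) give, for every $n$,
$$\|e_n\|^2\le C\big(\varepsilon+h+\varepsilon\max_i\|e_i\|\big).$$
So $\max_i\|q_i-v_i\|^2\le C(\varepsilon+h)$. The same argument with $\mathcal F=\mathcal H$ bounds $q^*-v$. This proves (11).

**Step 3: the error along a path.** From now on, $e=q-q^*$. Fix $\delta\in(0,1/4)$, and put $n_0=\lceil\delta T\rceil$ and $n_1=\lfloor(1-\delta)T\rfloor$. Take $T$ large enough that $2\le n_0<n_1$.

Let $p_i^*=\gamma Pu^*_{i+1}$, which lies in $[0,rKh]$. By (9) and Lemma 4,
$$\Delta_i:=M_i-p_i^*=e_i-\gamma Pe_{i+1},\qquad\sum_{i<n_1}\|\Delta_i\|^2\le C_\delta h .$$

For an integer $N\le T$, divide $[0,n_1]$ into at most $N$ blocks of length at most $2T/N$. For $i$ in a block $[n,n']$,
$$\gamma^i|e_i(X_i)|\le\mathbb E\Big[|e_{n'}(X_{n'})|+\sum_{n\le j<n'}|\Delta_j(X_j)|\ \Big|\ \mathcal G_i\Big].$$
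Apply Doob's $L^2$ inequality and the Cauchy–Schwarz inequality on each block, and add the results:
$$\mathbb E\max_{i\le n_1}e_i(X_i)^2\le CN\eta^2+C_\delta/N .$$
Since $N$ is arbitrary, (11) gives
$$\zeta:=\mathbb E\max_{i\le n_1}|e_i(X_i)|\to0\qquad\text{as }\min(d,T)\to\infty.\tag{12}$$

**Step 4: survival probabilities.** Let $\theta_i(x)=\mathbb P(\tau\ge i\mid X_i=x)$. By the Markov property,
$$\theta_i(x)=\mathbb E[f(X_{i-1})\mid X_i=x],\qquad f=\theta_{i-1}\mathbb I_{\{q_{i-1}>g\}} .$$
For $i\ge2$, this conditional law is normal with mean $x_0+c(x-x_0)$ and variance $c\sigma^2h$, where $c=(i-1)/i$. Differentiating its density and applying the Cauchy–Schwarz inequality gives
$$\sigma^2h\,\theta_i'(x)^2\le\operatorname{Var}\big(f(X_{i-1})\mid X_i=x\big).$$
This is the reverse Poincaré inequality for the Gaussian kernel (Bakry et al. 2014). The expectation of the right side is at most $\|\theta_{i-1}\|^2-\|\theta_i\|^2$. Summing over $i$,
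$$h\sum_{i\ge2}\|\theta_i'\|^2\le\sigma^{-2}.\tag{13}$$

Let $\kappa(x)>0$ be the minimum of the density of $X(t)$ at $x$ over $t\in[\delta,1]$, and define
$$\mathcal K=\Big\{f\in C^1(\mathbb R):\ |f|\le1,\ \int (f')^2\kappa\,dx\le1\Big\}.$$
These functions are uniformly $\tfrac12$-Hölder on each bounded interval. This is where $m=1$ is essential. By the Arzelà–Ascoli theorem, $\mathcal K$ is totally bounded in the norm $\sup_xe^{-|x|}|f(x)|$. So Step 1 gives numbers $\varepsilon_d\to0$ such that each $f\in\mathcal K$ is pointwise within $\varepsilon_d\omega$ of an element of $V_d$.

For $n_0\le i<n_1$, the function $\theta_i/(1+\|\theta_i'\|)$ belongs to $\mathcal K$. Recall that $p_i-M_i$ is orthogonal to $V_d$, that $p_i\ge0$, and that $\omega\in V_d$. Hence
$$|\langle\theta_i,p_i-M_i\rangle|\le\varepsilon_d(1+\|\theta_i'\|)\,\langle\omega,p_i+|M_i|\rangle\le C\varepsilon_d(1+\|\theta_i'\|)\,\|M_i\|,$$
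where the second step uses $\langle\omega,p_i\rangle=\langle\omega,M_i\rangle$. By (13), Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_{n_0\le i<n_1}|\langle\theta_i,p_i-M_i\rangle|\le C_\delta\,\varepsilon_d.\tag{14}$$

**Step 5: the loss.** We bound the two terms of (1).

If $\tau\le n_1$, then $q_\tau\le g$ at $X_\tau$, so $U_\tau^*-g\le|e_\tau|$ there. If $\tau>n_1$, less than time $\delta$ remains. Since $g$ is Lipschitz, this gives $U_\tau^*-g\le C\sqrt\delta$. So the first term is at most $\zeta+C\sqrt\delta$.

The second term is at most $rKh+\sum_{i\le T-2}\gamma^i\,\mathbb E[\mathbb I_{\{\tau\ge i\}}p_i^*]$. The dates outside $n_0\le i<n_1$ contribute at most $C(\delta+h)$. For the others, write
$$p_i^*=p_i-(p_i-M_i)-\Delta_i .$$

* The terms $p_i$ contribute at most $\mathbb E\sum_{n_0\le i<n_1}\mathbb I_{\{\tau\ge i\}}u_{i+1}$. Since $u_j(X_j)=0$ for $j<\tau$, at most two summands are nonzero on any path. Also $u_j\le|e_j|+rKh$. The total is at most $2\zeta+2rKh$.
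* The terms $p_i-M_i$ contribute at most $C_\delta\varepsilon_d$ in absolute value, by (14).
* The terms $\Delta_i$ give $\mathbb E\sum_{n_0\le i<n_1}\mathbb I_{\{\tau\ge i\}}(\gamma^ie_i-\gamma^{i+1}e_{i+1})$. This sum telescopes on each path, so the expectation is at most $2\zeta$ in absolute value.

Altogether,
$$R_T^*-R(q)\le5\zeta+C_\delta\varepsilon_d+C(\sqrt\delta+h).$$
By (12), and since $\delta$ is arbitrary, the loss tends to zero as $\min(d,T)\to\infty$.

For each fixed $T$, Step 1 shows that $\bigcup_dV_d^T$ is dense in $\mathcal H$. So $q\to q^*$ as $d\to\infty$, and the loss tends to zero by (2). These two statements together give convergence uniformly in $T$. ∎

### A.6 Proof of Theorem 4

Scale so that $K=1$, and write $S_t=e^{X(t)}$. In our time units, shortening the maturity means letting $\sigma\to0$ with $r/\sigma^2$ fixed. Constants below do not depend on $\sigma\le1$.

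Let $Q=f(s)+c(t)$ be a limit point in Lemma 2. Every contact time minimizes $c$. If $c$ is not constant, it has countably many minimizers in $(0,1)$, since it is analytic there. At each of these times, $Q(t,\cdot)$ is an analytic majorant of $(1-s)^+$. It is therefore neither identically $0$ nor identically $1-s$, and it meets each of them in a countable set.

By Lemma 2, it remains to show that, for small $\sigma$, no limit point is a function $f(s)$ of price alone. Suppose that $f$ is such a limit point. Along the corresponding subsequence, $h\sum_i\|q_i-f\|\to0$, because the weights converge and $h\sum_i|\ln(1-t_i)|$ is bounded.

*A constraint on the curvature of $f$.* Test (4) with $\psi(t)=1-t^2\ge0$. Since $U_i\ge q_i$ and $U_T\ge0$,
$$0\le\mathbb Eq_0+\sum_{1\le i<T}\big(\psi(t_i)-\gamma\psi(t_{i-1})\big)\mathbb Eq_i .$$
In the limit, $f(1)+\int_0^1(\psi'+r\psi)\,\mathbb Ef(S_t)\,dt\ge0$. Integration by parts and Itô's formula give
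$$\int_0^1(1-t^2)\,\mathbb E\big[\tfrac12\sigma^2S_t^2f''(S_t)+rS_tf'(S_t)-rf(S_t)\big]\,dt\le0.\tag{15}$$

*A bound on the size of $f$.* The function $v(s)=\sigma+\sigma^{-1}(s-1)^2e^{-s/2}$ is in the span of (5). It majorizes the payoff, because $v(s)\ge2e^{-1/4}(1-s)$ for $s\le1$. Moreover $|\mathcal Lv|\le C\sigma$, and $v(S_t)$ and $(1-S_t)^+$ have $L^2$ norms at most $C\sigma$. In Lemma 1 we thus have $\|\rho_i\|\le C\sigma h$ for $i<T-1$, and $\|\rho_{T-1}\|\le C\sigma$. Then (6) gives
$$\|e_0\|^2+\|e_{T-1}\|^2\le C\sigma h\sum_i\|e_i\|+C\sigma^2 .$$
Bound $\|e_{T-1}\|^2$ below by the variance of $e_{T-1}$, which does not involve the time functions. With $\phi=f-v$, the limit is
$$\phi(1)^2+\operatorname{Var}\phi(S_1)\le C\sigma\int_0^1\|\phi(S_t)\|_{L^2}\,dt+C\sigma^2.\tag{16}$$

*Rescaling.* For a function $f$ of price, write $\tilde f(y)=f(1+\sigma y)/\sigma$. The rescaled price functions are spanned by $1$ and
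$$\beta_k(y)=\int_0^yz^{k-1}e^{-\sigma z/2}\,dz,\qquad k=1,2,3 .$$
As $\sigma\to0$, $\beta_k\to y^k/k$ locally uniformly, together with its first two derivatives. On $y\ge-1/\sigma$, these functions and derivatives are bounded by $C(1+|y|)^3$. Also, $Y_t=(S_t-1)/\sigma$ converges to a standard Brownian motion, with uniformly bounded moments of every order.

Let $|\tilde\phi|$ be the norm of the coefficient vector of $\tilde\phi$ in this basis. For small $\sigma$, the facts above give
$$\tilde\phi(0)^2+\operatorname{Var}\tilde\phi(Y_1)\ge|\tilde\phi|^2/C,\qquad\|\tilde\phi(Y_t)\|_{L^2}\le C|\tilde\phi| .$$
So (16) yields $|\tilde\phi|\le C$. Since $\tilde v=1+2\beta_2-\sigma\beta_3/2$, the coefficients of $\tilde f$ are bounded too.

Suppose that such limit points $f$ exist for a sequence $\sigma\to0$. Along a subsequence, $\tilde f$ converges to a polynomial $p$ of degree at most three with $p(y)\ge(-y)^+$ on $\mathbb R$. Such a polynomial is quadratic, with $p''>0$. But dividing (15) by $\sigma$ and passing to the limit gives $p''/3\le0$. This contradiction proves the theorem. ∎

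## References

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

Leemon C. Baird. Reinforcement learning in continuous time: advantage updating. In *IEEE International Conference on Neural Networks*, 1994.

Dominique Bakry, Ivan Gentil, and Michel Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Christian Bayer, Martin Redmann, and John Schoenmakers. Dynamic programming for optimal stopping via pseudo-regression. *Quantitative Finance*, 21(1):29–44, 2021.

Edward Bierstone and Pierre D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

Emmanuelle Clément, Damien Lamberton, and Philip Protter. An analysis of a least squares regression method for American option pricing. *Finance and Stochastics*, 6:449–471, 2002.

Min Dai, Yu Sun, Zuo Quan Xu, and Xun Yu Zhou. Learning to optimally stop diffusion processes, with financial applications. arXiv:2408.09242, 2024.

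Andrea Della Vecchia and Damir Filipović. Error propagation in dynamic programming: from stochastic control to American option pricing. arXiv:2509.20239, 2025.

Richard S. Falk. Error estimates for the approximation of a class of variational inequalities. *Mathematics of Computation*, 28:963–971, 1974.

Paul Glasserman. *Monte Carlo Methods in Financial Engineering*. Springer, 2004.

Paul Glasserman and Bin Yu. Number of paths versus number of basis functions in American option pricing. *Annals of Applied Probability*, 14(4):2090–2119, 2004.

Calypso Herrera, Florian Krach, Pierre Ruyssen, and Josef Teichmann. Optimal stopping via randomized neural networks. arXiv:2104.13669, 2021.

Patrick Jaillet, Damien Lamberton, and Bernard Lapeyre. Variational inequalities and the pricing of American options. *Acta Applicandae Mathematicae*, 21:263–289, 1990.

Michail G. Lagoudakis and Ronald Parr. Least-squares policy iteration. *Journal of Machine Learning Research*, 4:1107–1149, 2003.

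Hans Lewy and Guido Stampacchia. On the smoothness of superharmonics which solve a minimum problem. *Journal d'Analyse Mathématique*, 23:227–236, 1970.

Yuxi Li, Csaba Szepesvári, and Dale Schuurmans. Learning exercise policies for American options. In *AISTATS*, volume 5 of *JMLR: W&CP*, 2009.

Francis A. Longstaff and Eduardo S. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Review of Financial Studies*, 14(1):113–147, 2001.

Wenlong Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

Wenlong Mou and Yuhua Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.

Lars Stentoft. Value function approximation or stopping time approximation: a comparison of two recent numerical methods for American option pricing using simulation and regression. *Journal of Computational Finance*, 18(1), 2014.

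Corentin Tallec, Léonard Blier, and Yann Ollivier. Making deep Q-learning methods robust to time discretization. In *ICML*, 2019.

John N. Tsitsiklis and Benjamin Van Roy. Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks*, 12(4):694–703, 2001.
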